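# The Logic of Knowledge-Sharing Coalitions on Finite Game Structures: Decidable for Two Agents, Not Axiomatizable for Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Zhang and Perrussel interpret alternating-time temporal logic over finite deterministic game structures with imperfect information and perfect recall, letting the members of a coalition pool their knowledge. They recover part of the classical fixed-point laws. We determine when all the laws of this logic can be effectively listed. With one or two agents, validity is decidable. With any fixed number of agents from three on, it is $\Pi^0_1$-complete, so no effective proof system is sound and complete, although model checking is decidable. With eight or more agents, the logic remains non-axiomatizable when infinite or nondeterministic structures are admitted. All results concern the original language, which has no common knowledge, no past operators and no empty coalition.

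## 1 Introduction

Coalition Logic [16] and Alternating-time Temporal Logic (ATL) [1] describe what groups of agents can enforce. Under perfect information, ATL is decidable and has a complete axiomatization built on its fixed-point laws [5]. Under imperfect information and perfect recall, even model checking is undecidable [4]. Knowledge sharing is an attractive remedy. If a coalition acts on its distributed knowledge, model checking becomes decidable [3], and the next-step logic has a complete axiomatization [15].

The difficulty lies in long-term goals. Jiang, Zhang and Perrussel [11] prove a fixed-point law for "always", but for "until" they obtain only the two bounds

$$D_G\psi\vee\big(D_G\varphi\wedge\langle\!\langle G\rangle\!\rangle{\bigcirc}\langle\!\langle G\rangle\!\rangle\varphi\,\mathcal U\psi\big)\ \to\ \langle\!\langle G\rangle\!\rangle\varphi\,\mathcal U\psi,\tag{1}$$

$$\langle\!\langle G\rangle\!\rangle\varphi\,\mathcal U\psi\ \to\ \widehat D_G\psi\vee\big(D_G\varphi\wedge\langle\!\langle G\rangle\!\rangle{\bigcirc}\langle\!\langle G\rangle\!\rangle\varphi\,\mathcal U\psi\big).\tag{2}$$

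Earlier work on validity likewise restricts the use of until [7, 8]. Can these laws be extended to a complete account of shared knowledge and coalition ability?

We answer this question for every number of agents, in the syntax and the finite deterministic semantics of [11]. For three or more agents the validities are not recursively enumerable (Theorem 1). For at most two they are decidable (Theorem 3). With eight or more agents, the negative answer needs neither finiteness nor determinism (Theorem 2).

Section 2 illustrates the gap between (1) and (2). Section 3 recalls the framework and prepares three tools. Section 4 proves the negative results and Section 5 the positive one. Section 6 reviews related work, and Section 7 lists open questions.

## 2 A Motivating Example

**Example 1.** A ball lies under one of two shells, and $p$ says that it is on the left. Agent 1 cannot see the ball and has no choices. She sees a lamp $e$ that is lit at even stages. In model $M_1$ the shells never move. In model $M_2$ they are exchanged at every step.

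At each stage she considers the same valuations possible in both models. Nevertheless, at even stages

$$\langle\!\langle 1\rangle\!\rangle\, e\ \mathcal U\ \big((e\wedge\neg p)\vee(\neg e\wedge p)\big)$$

is true in $M_1$ and false in $M_2$. It says that every possibility in which $p$ holds now continues into one in which $p$ holds next. In both models the antecedent of (1) fails and the consequent of (2) holds.

Thus until lets an agent carry one unobserved fact to the next stage. By perfect recall, nested knowledge of that fact is carried along with it. We shall use the depth of this nested knowledge as a counter.

## 3 The Framework

### 3.1 Syntax

Fix a finite nonempty set $N$ of agents and countably many propositions $p$. The formulas are

$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle\!\langle G\rangle\!\rangle{\bigcirc}\varphi\mid\langle\!\langle G\rangle\!\rangle\Box\varphi\mid\langle\!\langle G\rangle\!\rangle\varphi\,\mathcal U\varphi,$$

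where $\emptyset\ne G\subseteq N$. We abbreviate $\Diamond\varphi=\top\,\mathcal U\varphi$, $D_G\varphi=\langle\!\langle G\rangle\!\rangle\varphi\,\mathcal U\varphi$, $\widehat D_G\varphi=\neg D_G\neg\varphi$, $K_i=D_{\{i\}}$ and $\mathsf{Nx}\,\varphi=\neg\langle\!\langle N\rangle\!\rangle{\bigcirc}\neg\varphi$.

### 3.2 Semantics

**Definition 1.** An *imperfect information concurrent game structure* (iCGS) consists of:

- finite nonempty sets of states and actions, and a valuation;
- a nonempty set $d_i(w)$ of actions for each agent $i$ and state $w$;
- a successor state $\delta(w,\alpha)$ for each profile $\alpha\in\prod_i d_i(w)$;
- equivalence relations $R_i$ on states, with $d_i$ constant on $R_i$-classes.

Put $R_G=\bigcap_{i\in G}R_i$. A *history* is a sequence $w_0\alpha_1w_1\cdots\alpha_nw_n$ that follows $\delta$. Its extension by a profile $\alpha$ is its *child* $h\alpha$. We write $h\approx_Gh'$ if the histories have equal length, corresponding states are $R_G$-related, and the members of $G$ took the same actions. The *$G$-class* of $h$ is denoted by $[h]_G$, and $\mathrm{know}_G(h)$ is the set of last states of its members.

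**Definition 2.** A *strategy* for $G$ assigns available actions for the members of $G$ to each history, and is constant on $G$-classes. We put $h\models\langle\!\langle G\rangle\!\rangle\gamma$ if, for some strategy, every infinite path that extends a member of $[h]_G$ and then follows the strategy satisfies $\gamma$ from stage $|h|$. Propositions are evaluated at the last state. Boolean and temporal connectives have their usual meaning.

This is the semantics of [11], where truth at a stage of a path depends only on the history up to that stage. In particular, $D_G\varphi$ holds at $h$ iff $\varphi$ holds throughout $[h]_G$. A formula is *valid* if it holds at all histories of all iCGS.

We use two immediate facts. First, parents of $G$-equivalent histories are $G$-equivalent. Second, a Boolean combination of formulas that begin with coalition operators has a constant truth value on each $N$-class. We call such combinations *settled*.

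### 3.3 Properties of the Semantics

The first tool is the subset game, essentially due to [3]. For $\theta=\langle\!\langle G\rangle\!\rangle\gamma$, define the *verdict* at a history as follows.

| $\gamma$ | win | wait | lose |
|---|---|---|---|
| $\bigcirc\psi$ | $\psi$ | never | $\neg\psi$ |
| $\Box\psi$ | never | $\psi$ | $\neg\psi$ |
| $\psi\,\mathcal U\psi'$ | $\psi'$ | $\psi\wedge\neg\psi'$ | $\neg\psi\wedge\neg\psi'$ |

The *opening verdict* is the same, except that for $\bigcirc$ it is always *wait*. Along a path, read the opening verdict and then the verdicts at later stages. The path satisfies $\gamma$ iff the first verdict other than *wait* is *win*, or there is none and $\gamma$ is a box.

Suppose that verdicts depend only on the last state. The positions of the *subset game* are the subsets of $R_G$-classes. At a nonempty position $S$, the coalition chooses its actions. It loses at once if some resulting successor of a state in $S$ has verdict *lose*. Otherwise the opponent chooses an $R_G$-class, and the successors in that class with verdict *wait* form the next position. The coalition wins at $\emptyset$, and wins an infinite play iff $\gamma$ is a box. This is a finite reachability or safety game, so it is effectively and positionally determined.

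**Proposition 1.** *Consider the histories that start in a set $I$ of states closed under every $R_i$. Suppose that on these histories the arguments of $\gamma$ depend only on the last state. Then $h\models\theta$ iff no state of $\mathrm{know}_G(h)$ has opening verdict lose, and $G$ wins the subset game from the set of those with opening verdict wait.*

*Proof.* Fix the actions and observations of $G$ after $h$. The position reached is the set of last states of the compatible histories on which every verdict so far was *wait*. Strategies from $[h]_G$ therefore correspond to strategies in the subset game. By König's lemma, a play is infinite only if some compatible path waits forever. So the winning conditions correspond too. ∎

**Corollary 1.** *Truth of $\varphi$ at a given history of an iCGS is decidable. Every satisfiable $\varphi$ has a model with a set $I$ of initial states, closed under every $R_i$, such that $\varphi$ holds at an initial state and, on histories starting in $I$, every subformula of $\varphi$ depends only on the last state.*

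*Proof.* Given $h$, add the histories of length $|h|$ as new initial states. Relate them by $\approx_i$, and let them behave like their last states. Now treat the subformulas from the inside out. For $\langle\!\langle G\rangle\!\rangle\gamma$, add $\mathrm{know}_G$ as an unobserved component of the state, keep the reachable states, and apply Proposition 1. The new component is updated deterministically, so histories and their equivalences do not change. ∎

The second tool generalizes Example 1. Reserve a proposition $e$ and define the *transfer formula*

$$\mathsf{Tr}_i(\xi,\eta)=\bigvee_{\varepsilon\in\{e,\neg e\}}\Big(K_i\varepsilon\wedge\langle\!\langle i\rangle\!\rangle\,\varepsilon\ \mathcal U\,\big((\varepsilon\wedge\neg\xi)\vee(\neg\varepsilon\wedge\eta)\big)\Big).$$

A step from $h$ to a child $h'$ *ticks* for $i$ if $h\models K_i\varepsilon$ and $h'\models K_i\neg\varepsilon$ for some $\varepsilon\in\{e,\neg e\}$.

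**Proposition 2.** *If $h\models\mathsf{Tr}_i(\xi,\eta)$, then $i$ has an action with the following property. Whenever she plays it in a step from $h$ to $h'$ that ticks for her, every $g'\approx_ih'$ whose parent satisfies $\xi$ satisfies $\eta$.*

*Proof.* Take the first action of a strategy witnessing the until formula. The parent $g$ of $g'$ lies in $[h]_i$, and $g'$ extends to an outcome of that strategy. At $g$ we have $\varepsilon\wedge\xi$, so the goal is not yet reached. At $g'$ we have $\neg\varepsilon$, so the goal must be reached there. Hence $g'\models\eta$. ∎

The models in Section 4 will be *cyclic*. This means that each agent has one action, and the states are pairs $(t,x)$, where $t$ is a time modulo an even number and $x$ is a *point*. The successor of $(t,x)$ is $(t+1,x)$, and $e$ holds iff $t$ is even. Agent $i$ observes $t$ and the class of $x$ under a fixed equivalence $\sim_i$. In such a model truth depends only on the last state, and

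$$(t,x)\models\mathsf{Tr}_i(\xi,\eta)\quad\text{iff}\quad\text{for all }y\sim_ix,\ \ (t,y)\models\xi\text{ implies }(t+1,y)\models\eta.\tag{3}$$

The third tool uses finiteness and determinism. The class $[h\alpha]_N$ is contained in $\{g\alpha:g\in[h]_N\}$. If the inclusion is proper, we say that $[h]_N$ *splits* under $\alpha$. Along a path, $N$-classes never grow, and they shrink at each split.

**Proposition 3.** *Let $\chi$ be settled, and suppose that $\Phi=\neg\langle\!\langle N\rangle\!\rangle\Diamond\neg\chi$ holds somewhere in an iCGS. Then there is a history $h_0$ such that, for every $h$ equal to or extending $h_0$:*

1. *$h\models\chi$;*
2. *$[h]_N$ splits under no profile;*
3. *if $\psi$ is settled and $h\models\mathsf{Nx}\,\psi$, then every child of $h$ satisfies $\psi$.*

*Proof.* Choose $h_0\models\Phi$ with $m=|[h_0]_N|$ least. By (1), $\Phi$ implies $\widehat D_N\chi\wedge\mathsf{Nx}\,\Phi$. As $\chi$ is settled, $\Phi$ implies $\chi$.

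Suppose that $h\models\Phi$ and $|[h]_N|=m$, and take any profile $\alpha$. Some $g\alpha$ with $g\in[h]_N$ satisfies $\Phi$. Its $N$-class has at least $m$ members, so there is no split. Hence $h\alpha\models\Phi$ and $|[h\alpha]_N|=m$. Induction gives clauses 1 and 2, and clause 3 follows from clause 2. ∎

## 4 Non-axiomatizability

We reduce from the halting problem for deterministic two-counter machines started with empty counters, which is $\Sigma^0_1$-complete [14]. An instruction either increments a counter, or tests a counter for zero and decrements it if it is positive. There are distinguished labels *start* and *halt*.

### 4.1 Three Agents

Each of three agents will maintain one counter. The logic can stop a counter from losing units, but not from gaining them. We therefore use a program that preserves the sum of its counters, and we bound that sum by the size of an $N$-class. Gains must then eventually stop.

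**Theorem 1.** *For every fixed $N$ with $|N|\ge3$, validity over iCGS is $\Pi^0_1$-complete.*

*Proof.* Satisfiability is recursively enumerable by Corollary 1. Given a machine $\mathcal M$, we construct a formula that is satisfiable iff $\mathcal M$ halts.

*The program.* We use counters $c_1,c_2,c_3$. The instruction $(j,k,\ell^0,\ell^+)$ means: if $c_j=0$, go to $\ell^0$; otherwise move one unit from $c_j$ to $c_k$ and go to $\ell^+$.

An increment of counter $j$ in $\mathcal M$, followed by label $\ell'$, becomes $(3,j,\mathit{dead},\ell')$. A test of counter $j$ becomes $(j,3,\ell^0,\ell^+)$ with its original successor labels. The label *dead* has no instruction. We add

$$\begin{aligned}\mathit{halt}&:(2,1,\mathit{gather},\mathit{halt}),\\ \mathit{gather}&:(3,1,\mathit{count},\mathit{gather}),\\ \mathit{count}&:(1,3,\mathit{start},\mathit{count}).\end{aligned}$$

So after halting, the program collects all units in $c_1$, returns them one by one to $c_3$, and starts again.

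*The counters.* For $i\in\{1,2,3\}$, with indices modulo 3, put

$$B_i\psi=D_{\{i,i+1\}}D_{\{i,i+2\}}\psi.$$

Let $c_i(h)\in\mathbb N\cup\{\infty\}$ be the number of $n\ge1$ with $h\models B_i^np_i$. These $n$ form an initial segment, since $B_i\psi\to\psi$ is valid. Thus $z_i=\neg B_ip_i$ expresses $c_i=0$. Define

$$\mathsf{Inc}_i=\mathsf{Tr}_i(p_i,B_ip_i),\qquad\mathsf{Keep}_i=\mathsf{Tr}_i(p_i,p_i),\qquad\mathsf{Dec}_i=\mathsf{Tr}_i(B_ip_i,p_i).$$

Consider a step from $h$ to $h'$ as in Proposition 2. A chain from $h'$ that alternates between $\approx_{\{i,i+1\}}$ and $\approx_{\{i,i+2\}}$ stays in $[h']_i$, and its parents form such a chain from $h$. Hence $h\models B_i^n\xi$ implies $h'\models B_i^n\eta$ for all $n\ge0$. If $h\models p_i$, the three formulas therefore give, respectively,

$$c_i(h')\ge c_i(h)+1,\qquad c_i(h')\ge c_i(h),\qquad c_i(h')\ge c_i(h)-1.\tag{4}$$

*The formula.* Treat labels as propositions. Write $[\ell]=D_N\ell$ and $\mathsf E\psi=K_1\psi\wedge K_2\psi\wedge K_3\psi$. With two more propositions $s,u$, put

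$$\mathsf{Spend}=\mathsf{Tr}_2(s\vee u,\,s)\wedge\widehat D_N(u\wedge\neg s).$$

Let $\chi$ be the conjunction of the following settled formulas.

- **(C1)** Exactly one $[\ell]$ holds, and it is not $[\mathit{dead}]$. Also $D_N(p_1\wedge p_2\wedge p_3)$.
- **(C2)** $(\mathsf Ee\wedge\mathsf{Nx}\,\mathsf E\neg e)\vee(\mathsf E\neg e\wedge\mathsf{Nx}\,\mathsf Ee)$.
- **(C3)** For each instruction $\ell:(j,k,\ell^0,\ell^+)$, with $l$ the remaining counter,
$$\begin{aligned}[\ell]\wedge z_j&\to\mathsf{Nx}[\ell^0]\wedge\mathsf{Keep}_1\wedge\mathsf{Keep}_2\wedge\mathsf{Keep}_3,\\ [\ell]\wedge\neg z_j&\to\mathsf{Nx}[\ell^+]\wedge\mathsf{Dec}_j\wedge\mathsf{Inc}_k\wedge\mathsf{Keep}_l.\end{aligned}$$
For $\ell=\mathit{count}$, replace $\mathsf{Keep}_2$ in the second line by $\mathsf{Spend}$.
- **(C4)** $([\mathit{gather}]\vee[\mathit{count}])\to z_2$.
- **(C5)** $\neg\langle\!\langle N\rangle\!\rangle\Box\neg([\mathit{gather}]\wedge z_3)$.

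Our formula is $\Phi=\neg\langle\!\langle N\rangle\!\rangle\Diamond\neg\chi$.

*If $\Phi$ is satisfiable, then $\mathcal M$ halts.* Take $h_0$ from Proposition 3, and let $m=|[h_0]_N|$. Given $h_t$, clause (C3) supplies one transfer formula for each of the agents $1,2,3$. Let them play the actions from Proposition 2, while any other agents play arbitrarily. This defines $h_{t+1}$.

By (C2) each step ticks for all three agents. By (C3) and (4) it executes the current instruction, after which the counters may gain units. This includes $c_2$ at *count*, where $c_2=0$ by (C4). Hence $S_t=c_1(h_t)+c_2(h_t)+c_3(h_t)$ is nondecreasing.

Call $t$ a *checkpoint* if $h_t\models[\mathit{gather}]\wedge z_3$. There are infinitely many checkpoints. Indeed, since no class splits, $N$ can keep all outcomes inside the classes $[h_t]_N$ by playing our sequence of profiles. If the checkpoints ran out, this strategy would contradict (C5).

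At a checkpoint, $S_t=c_1(h_t)$. From stage $t+1$ on, the program therefore takes the nonzero branch of *count* at least $S_t$ times in a row. In each such step, the parent map is a bijection between the two $N$-classes. By $\mathsf{Spend}$, the number of their members satisfying $s$ strictly increases. So $S_t\le m$.

It follows that $S_t$ is bounded and eventually constant. From then on the execution is exact. After a sufficiently late checkpoint, the program reaches *start* with $c_1=c_2=0$. It then simulates $\mathcal M$ faithfully, and can reach the next checkpoint only through *halt*.

*If $\mathcal M$ halts, then $\Phi$ is satisfiable.* Let $b\ge1$ bound the sum of the counters of $\mathcal M$ during its computation. The exact run from $(\mathit{start},0,0,b)$ avoids *dead* and is periodic. We build a cyclic model over an even period of this run.

The points are a *centre* $\{1,\dots,b\}$ and three *rays* $\{(i,n):1\le n\le2b+2\}$. For $i\in\{1,2,3\}$, the classes of $\sim_i$ are:

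- the set $C_i$ consisting of the centre, ray $i$ and the point $(i-1,1)$;
- the pairs $\{(i-1,2n),(i-1,2n+1)\}$ for $1\le n\le b$, and the singleton $\{(i-1,2b+2)\}$;
- the pairs $\{(i+1,2n-1),(i+1,2n)\}$ for $1\le n\le b+1$.

Any other agents distinguish no points. The centre is then an $N$-class.

Within $C_i$, give height $0$ to the centre, height $n$ to $(i,n)$ and height $-1$ to $(i-1,1)$. The coalition $\{i,i+1\}$ confuses exactly the heights $2n$ and $2n+1$. The coalition $\{i,i+2\}$ confuses exactly the heights $2n-1$ and $2n$.

At a time with configuration $(\ell,c_1,c_2,c_3)$, make $\ell$ the only true label at every point. Make $p_i$ true at the points of $C_i$ of height at most $2c_i+1$. Within $C_i$, the formula $B_ip_i$ then holds exactly up to height $2c_i-1$. So $z_i$ holds at the centre iff $c_i=0$, and (3) gives the required formulas $\mathsf{Inc}_i$, $\mathsf{Keep}_i$ and $\mathsf{Dec}_i$.

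Finally, make $s$ true exactly at the centre points $1,\dots,c_3$, and $u$ exactly at the centre point $c_3+1$, if it exists. This gives $\mathsf{Spend}$ on the nonzero branch of *count*. Thus $\chi$ holds at the centre at all times, and so does $\Phi$. ∎

In particular, no effective system of axioms and finitary rules can complete the laws of [11] once three agents are present.

### 4.2 Beyond Finite Deterministic Structures

With more agents, the counters can be made exact without Proposition 3. A *general structure* is defined like an iCGS, except that states and actions may be infinite in number and a profile may have any nonempty set of successors. Proposition 2 holds for general structures with the same proof.

**Theorem 2.** *Let $|N|\ge8$, and let $\mathcal C$ be any class of general structures that contains all iCGS. Then validity over $\mathcal C$ is $\Pi^0_1$-hard, and hence not recursively enumerable.*

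*Proof.* Let $H=\{1,\dots,6\}$ and $\mathsf E\psi=\bigwedge_{i\in H}K_i\psi$. With a new proposition $r$, put

$$B\psi=D_{H\cup\{7\}}\big(r\to D_{H\cup\{8\}}(\neg r\to\psi)\big).$$

A history *stores* $v$ in counter $j\in\{1,2\}$ if it satisfies $B^np_j$ for all $n<v$, and $B^v\neg p_j$. In that case $v=0$ iff $\neg p_j$ holds.

Assign the literals $p_1,\neg p_1,p_2,\neg p_2$ to the agents $3,4,5,6$. The *task* of agent $i$ with literal $\lambda$ is $\mathsf{Tr}_i(\lambda,B\lambda)$, $\mathsf{Tr}_i(\lambda,\lambda)$ or $\mathsf{Tr}_i(B\lambda,\lambda)$, according as her counter is incremented, unchanged or decremented.

Given a machine $\mathcal M$, let $\bar\ell$ say that $\ell$ is the only true label. Let $\chi'$ be the conjunction of $\mathsf{Tr}_1(r,r)$, $\mathsf{Tr}_2(\neg r,\neg r)$ and all implications

$$\bar\ell\wedge\lambda_1\wedge\lambda_2\wedge\varepsilon\ \to\ (\text{the four tasks})\wedge\langle\!\langle7\rangle\!\rangle{\bigcirc}(\bar{\ell'}\wedge\mathsf E\neg\varepsilon\wedge\zeta).$$

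Here $\ell\ne\mathit{halt}$, $\lambda_j\in\{p_j,\neg p_j\}$ and $\varepsilon\in\{e,\neg e\}$. The tasks and the label $\ell'$ are those prescribed by instruction $\ell$ when $\neg p_j$ is read as "counter $j$ is zero". The formula $\zeta$ is $p_j$ if counter $j$ is incremented, and $\top$ if neither is. Put

$$\Psi=\overline{\mathit{start}}\wedge\neg p_1\wedge\neg p_2\wedge\mathsf Ee\wedge\langle\!\langle8\rangle\!\rangle\chi'\,\mathcal U\,\mathit{halt}.$$

Suppose that $\Psi$ holds in a general structure. Let agent 8 follow her strategy, so that $\chi'$ holds until *halt* does. At each step let agents $1,\dots,7$ play the actions supplied by $\chi'$. Agent 7 makes each step, from $h$ to $h'$ say, tick for all members of $H$.

By the actions of agents 1 and 2, each member of $[h']_H$ agrees with its parent on $r$. So the chains over which $B^n$ quantifies at $h'$ project to such chains at $h$. For each task $\mathsf{Tr}_i(\xi,\eta)$, therefore, $h\models B^n\xi$ implies $h'\models B^n\eta$. By induction, the $t$-th history has the label and stores the counter values of the $t$-th configuration of $\mathcal M$. After an increment, $\zeta$ supplies the case $n=0$. Since agent 8 enforces *halt*, the machine halts.

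Conversely, suppose that $\mathcal M$ halts, and let $b$ exceed all its counter values. Take a cyclic model with points $0,\dots,2b+1$ and a period longer than the computation. Agent 7 identifies $2n$ with $2n+1$. Agent 8 identifies $2n-1$ with $2n$, and also $2b$ with $2b+1$. The other agents distinguish no points. Let $r$ hold at the odd points, and call $\lfloor x/2\rfloor$ the *level* of $x$. Then $B\psi$ holds at level $n$ iff $\psi$ holds at the point $2\min(n+1,b)$.

Let the labels follow the computation, and let $p_j$ hold at the levels below the current value of counter $j$. By (3), all required transfer formulas hold. Agent 7's class of the point $0$ is level $0$, and agent 8's class is $\{0\}$. So $\Psi$ holds at time $0$ and point $0$.

Thus $\neg\Psi$ is valid over $\mathcal C$ iff $\mathcal M$ does not halt. ∎

## 5 Decidability for Two Agents

Let $N=\{1,2\}$. A decision procedure has to account for finiteness. For instance,

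$$\neg\langle\!\langle N\rangle\!\rangle\Diamond\neg(\mathsf{Nx}\,D_Np\wedge\mathsf{Nx}\,\neg D_Np)$$

holds in no iCGS, by Proposition 3. Yet it holds in the infinite structure that reveals an unknown bit sequence one bit at a time.

We describe the evolution of $N$-classes by a finite game, and supply the knowledge of the two agents in alternating layers. We use two standard facts [6]. First, $\omega$-regular languages are effectively closed under Boolean operations and projection, and are recognized by deterministic parity automata. Second, finite parity games are effectively and positionally determined. A parity condition requires the largest priority seen infinitely often to be even.

### 5.1 Tableau Games

**Definition 3.** A *tableau game* has a finite set of *letters*, some of them initial, a set of edges between letters, and an $\omega$-regular set $\Omega$ of letter sequences. Each letter has a family of sets of letters, called its *demands*.

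A *partial solution* is a finite directed graph labelled by letters, with initial vertices from which all vertices are reachable. The labelling must respect initial letters and edges, and every infinite path from an initial vertex must spell a word of $\Omega$. It is a *solution* if each vertex has a successor labelled in each demand of its letter. Its *traces* are the words spelled by finite paths from initial vertices.

After a product with a deterministic automaton, we may assume that $\Omega$ is a parity condition on letters. Solutions lift and project with the same traces. Call a letter *viable* if Builder wins the following parity game from it: her opponent repeatedly names a demand, and she moves along an edge into it. A player who cannot move loses. Viability is decidable, and we have:

**(V)** Every letter in a solution is viable. Every partial solution with viable letters extends to a solution.

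For the second statement, attach the graph of a positional winning strategy and direct the unmet demands into it.

Now suppose that each letter $v$ has *observations* $o_1(v)$ and $o_2(v)$, and that each observation has a family of sets of letters, called its *needs*. Product games inherit these data by projection. Let $\mathrm{Obs}_i(\Gamma)$ be the image of the traces of $\Gamma$ under $o_i$. A solution is *$i$-closed* if, for every trace and every need $Z$ of its last $i$-observation, some trace with the same $i$-observations ends in $Z$.

**Proposition 4.** *From a tableau game $\mathcal H$ and an agent $i$ one can compute a tableau game $\mathcal H^i$ such that*

$$\{\mathrm{Obs}_i(\Delta):\Delta\text{ solves }\mathcal H^i\}=\{\mathrm{Obs}_i(\Gamma):\Gamma\text{ is an }i\text{-closed solution of }\mathcal H\}.$$

*Moreover, $\Delta$ can be chosen so that each of its observation words is spelled by just one initial path.*

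*Proof.* Put $\mathcal H$ in parity form. Take two copies of each letter, called *low* and *high*. Let $Y$ range over the nonempty sets of copies that have a common $i$-observation and meet each of its needs.

An initial letter of $\mathcal H^i$ is such a set $Y$ of copies of initial letters. Every other letter is a pair $(T,Y)$, where $T$ is a relation on copies that respects the edges of $\mathcal H$ and has range $Y$. Its observation is that of $Y$. The letter $(T',Y')$ may follow a letter with set $Y$ if $\mathrm{dom}\,T'\subseteq Y$. For each $y\in Y$ and each demand $Z$ of $y$, we demand a next letter in which $y$ has a $T'$-successor in $Z$. The condition $\Omega$ says that all infinite paths through the successive relations satisfy the parity condition. This is $\omega$-regular.

Given a solution $\Delta$, replace each vertex by the members of its set $Y$, and join them by the relations $T$. The result solves $\mathcal H$. Each member of $Y$ can be traced back along every path of $\Delta$ leading to its vertex. So the result is $i$-closed and has the same observation words.

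Conversely, let $\Gamma$ be an $i$-closed solution. The *rank* of a finite initial path lists, for each odd priority $p$, the number of occurrences of $p$ since the last larger priority. Compare ranks lexicographically, with larger priorities first. Appending a priority $p$ changes a rank $\rho$ to a rank $\rho\oplus p$: it clears the coordinates below $p$, and increments coordinate $p$ if $p$ is odd. This operation is monotone in $\rho$. All coordinates are at most $|\Gamma|$, since no cycle has an odd largest priority. So we may assume that the vertices of $\Gamma$ record ranks.

Apply the subset construction to $\Gamma$ with respect to $o_i$. For each set $S$ of vertices so obtained, let $Y$ contain both copies of each letter occurring in $S$. Give the low copy the least rank with which that letter occurs in $S$, and the high copy the greatest. Since $\Gamma$ is $i$-closed, $Y$ meets its needs. For consecutive sets $S,S'$, let $T$ consist of the edges $(y,y')$ between their copies with

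$$\mathrm{rank}(y)\oplus\mathrm{priority}(y')\le\mathrm{rank}(y').\tag{5}$$

The vertices of $\Delta$ are the initial sets and the consecutive pairs $(S,S')$.

The rank of each $y'$ is attained at a vertex of $S'$, which has a predecessor in $S$. The low copy of that predecessor's letter satisfies (5). So $T$ has full range. Given $y$ and one of its demands, take a vertex of $S$ attaining the rank of $y$, and a successor meeting the demand. The high copy of that successor's letter satisfies (5). So the demands are met.

Finally, suppose that the largest priority recurring on some path through the relations $T$ is an odd $p$. By (5), the ranks truncated to the coordinates $\ge p$ eventually never decrease, and they increase infinitely often. This is impossible, as there are finitely many ranks. ∎

Let $i_j=1$ for even $j$ and $i_j=2$ for odd $j$. A *$k$-chain* for a game $\mathcal G$ is a sequence $\Gamma_0,\dots,\Gamma_k$ of solutions such that each $\Gamma_j$ is $i_j$-closed, and $\mathrm{Obs}_{i_j}(\Gamma_{j-1})\subseteq\mathrm{Obs}_{i_j}(\Gamma_j)$ for $j\ge1$.

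**Proposition 5.** *It is decidable whether $\mathcal G$ has a $k$-chain in which $\Gamma_0$ has an initial vertex with a prescribed $1$-observation.*

*Proof.* For $j=k,\dots,0$ we construct a game $\mathcal H_j$ whose letters project to those of $\mathcal G$. The projected trace sets of its solutions will be exactly the trace sets of those solutions of $\mathcal G$ that can be followed by $\Gamma_{j+1},\dots,\Gamma_k$ as in a chain.

Take $\mathcal H_k=\mathcal G$. Given $\mathcal H_{j+1}$, let $i=i_{j+1}$ and put $\mathcal D=(\mathcal H_{j+1})^i$ in parity form. The letters of $\mathcal H_j$ are the pairs of a letter of $\mathcal G$ and a viable letter of $\mathcal D$ with the same $i$-observation. Initial letters, edges and $\Omega$ are checked in both components. Demands come from the first component only.

A solution of $\mathcal H_j$ projects to a solution of $\mathcal G$ and a partial solution of $\mathcal D$. Extend the latter by (V). Proposition 4 and the induction hypothesis then give the required continuation. Conversely, given a continuation, Proposition 4 yields a solution of $\mathcal D$ with exactly one path for each $i$-observation word of the given solution of $\mathcal G$. Their product solves $\mathcal H_j$.

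It remains to test whether $(\mathcal H_0)^1$ has a viable initial letter with the prescribed observation. ∎

### 5.2 The Game of a Formula

Fix a formula $\varphi$. Let $\Theta_G$ be the set of its subformulas that begin with $\langle\!\langle G\rangle\!\rangle$, and let $\Theta=\Theta_1\cup\Theta_2\cup\Theta_N$. A *type* is a set of subformulas that respects the Boolean connectives. It determines the verdicts of every $\theta\in\Theta$.

A *record* is a triple $s=(\tau,P,Q)$ of a type and two subsets of $\Theta$. We require that no $\theta\in\tau\cap\Theta$ has opening verdict *lose*, and that every $\theta\in Q$ has opening verdict *wait*. The record is *$\theta$-marked* if $\theta\in Q$. Intuitively, $P$ lists the goals being pursued on a history, and $Q$ lists the abilities that this history may help to refute.

In each step, each agent *says* a *name*, which is $*$, $\mathit{begin}_\theta$ or $\mathit{go}_\theta$ for some $\theta\in\Theta$. A coalition says a name if all its members do. A pair $a$ of names *commits* $s$ to $\theta\in\Theta_G$ in either of two cases:

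- $G$ says $\mathit{begin}_\theta$, $\theta\in\tau$, and the opening verdict is *wait*;
- $G$ says $\mathit{go}_\theta$ and $\theta\in P$.

For $\kappa\subseteq\Theta$, a pair of records $(s,s')$ is an *$(a,\kappa)$-step* if:

- **(S1)** no formula to which $a$ commits $s$ has verdict *lose* at $\tau'$, and $P'$ consists of those with verdict *wait*;
- **(S2)** every $\theta\in Q'\cap\kappa$ belongs to $Q$ and has verdict *wait* at $\tau'$.

Thus $\kappa$ lists the refutations that are being continued.

A *cell* is a nonempty set of records whose types agree on $\Theta$. It will describe an $N$-class. A *move* from a cell $X$ consists of a pair $a$ of names and a set of *branches* $(\kappa,T,X')$. In each branch, $X'$ is a cell and $T\subseteq X\times X'$ is a set of $(a,\kappa)$-steps with range $X'$. The domains of these relations must together cover $X$. The move *answers* $\theta$ if some branch contains a step $(s,s')$ such that $s$ is $\theta$-marked, and either $\theta$ has verdict *lose* at $s'$ or $\theta\in Q'\cap\kappa$.

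A *node* consists of a cell $X$ and a set of moves from $X$, with at least one move for each pair of names. Unless it is initial, it also has an *entry*: a move from some cell, with a distinguished branch leading to $X$.

**Definition 4.** The letters of $\mathcal G_\varphi$ are the triples $(\nu,\Pi_1,\Pi_2)$ of a node and two sets of nodes that satisfy the following conditions, where $\Pi_N=\{\nu\}$.

- **(L1)** If $\theta\in\Theta_G$ is absent from the types of $\nu$, then some node of $\Pi_G$ has a record that is $\theta$-marked or at which $\theta$ has opening verdict *lose*.
- **(L2)** Suppose that $\nu$ has a $\theta$-marked record. If $\theta\in\Theta_N$, then every move of $\nu$ answers $\theta$. If $\theta\in\Theta_i$, then for each name $x$ some node of $\Pi_i$ has a move that answers $\theta$ and in which $i$ says $x$.

A letter is initial if its node is. It has an edge to every letter whose entry move is a move of $\nu$. For each move of $\nu$ and each of its branches, the set of letters with that entry is a demand.

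The observation $o_i$ consists of $\Pi_i$, the common set $\tau\cap\Theta_i$, and whether the letter is initial. For a noninitial letter it also contains the name of $i$ and the set $\kappa\cap\Theta_i$ from the entry. For each $\nu'\in\Pi_i$, the set of letters with node $\nu'$ is a need.

To define $\Omega$, consider a sequence of letters with cells $X_n$ and entry branches $(\kappa_n,T_n,X_n)$. A *funnel* is a sequence of sets $U_n\subseteq X_n$ such that all $T_n$-predecessors of $U_n$ lie in $U_{n-1}$. It *leaks* at $n$ if the $n$-th entry move has several branches, or some member of $U_{n-1}$ has a $T_n$-successor outside $U_n$. We impose three $\omega$-regular conditions.

- **(W1)** Every funnel leaks only finitely often.
- **(W2)** There is no until formula $\theta\in\Theta_G$ such that, for all large $n$, the coalition $G$ says $\mathit{go}_\theta$ and $X_n$ has a record with $\theta\in P$.
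- **(W3)** No box formula belongs to $\kappa_n$ for all large $n$.

### 5.3 From Models to Solutions

**Proposition 6.** *If $\varphi$ is satisfiable, then $\mathcal G_\varphi$ has a solution that is both $1$-closed and $2$-closed and has $\varphi$ in a type at an initial vertex.*

*Proof.* Take a model as in Corollary 1. Fix positional winning strategies for both players in each subset game. We annotate the steps of histories from $I$ with pairs of names. The *$G$-view* of an annotated history lists its $R_G$-classes and the actions and names of $G$.

For $\theta\in\Theta_G$, let $O_\theta$ be the set of states in $\mathrm{know}_G$ with opening verdict *wait*. We maintain two further sets $P_\theta$ and $Q_\theta$, both determined by the $G$-view. We also give each annotated history a record, whose type is the set of true subformulas.

*Commitments.* Initially $P_\theta=\emptyset$. At a step, let $C_\theta$ be $O_\theta$ if $G$ says $\mathit{begin}_\theta$ and $\theta$ is true, $P_\theta$ if $G$ says $\mathit{go}_\theta$, and $\emptyset$ otherwise. We *allow* the step only if, whenever $C_\theta\neq\emptyset$, the coalition plays its winning action at $C_\theta$. The new $P_\theta$ is the position resulting from $C_\theta$ and the observed class, or $\emptyset$ if $C_\theta=\emptyset$.

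All these sets are winning for $G$, by Proposition 1. Each agent names at most one formula, so every pair of names is allowed with some profile. From now on we consider only allowed steps. Define the component $P$ of the records by (S1), starting from $\emptyset$. A history committed to $\theta$ ends in $C_\theta$, so its next verdict is not *lose*.

*Marks.* Initially, and after each step with $\theta\notin\kappa$, let $Q_\theta=O_\theta$ if this set is losing for $G$, and $Q_\theta=\emptyset$ otherwise. Mark a history iff it ends in $Q_\theta$.

We put $\theta\in\kappa$ at a step exactly when $Q_\theta\neq\emptyset$, the action of $G$ does not lose at once from $Q_\theta$, and the observed class is the opponent's winning reply. In that case the new $Q_\theta$ is the resulting position, and a history is marked iff its parent is marked and its verdict is *wait*. This gives (S2). By induction, $Q_\theta$ is the set of last states of the marked histories in the $G$-class. It is empty or losing, and it is losing whenever $\theta\in\kappa$.

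*The graph.* Group annotated histories by their $N$-views. The groups form a forest. The records of a group form a cell. Each allowed choice of names and actions gives a move, whose branches describe the resulting child groups and the pairs of records of parents and children. So each group has a node. Let $\Pi_i$ be the set of nodes of all groups with the same $i$-view.

The last state, the record and the sets $\mathrm{know}_G,P_\theta,Q_\theta$ form a finite amount of data, updated deterministically. By a subset construction, a finite automaton computes the node of a group from its $N$-view. A second subset construction computes $\Pi_i$ from the $i$-view. So the labelled forest is the unravelling of a finite graph. This graph respects edges and meets all demands. It is $i$-closed because $o_i$ is a function of the $i$-view.

*The letter conditions.* Every history in $[h]_i$ has an allowed annotation with the same $i$-view as $h$: keep the names of $i$, and let the other agent always say $*$. For $[h]_N$, keep all names. So the nodes in $\Pi_G$ account for the whole $G$-class.

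If $\theta$ is false, then by Proposition 1 some history of the class has opening verdict *lose*, or $Q_\theta\ne\emptyset$. This gives (L1). If $Q_\theta\ne\emptyset$, then each action of $G$ loses at once or admits the opponent's reply. In either case some marked history has a child that witnesses an answer. For $G=N$ this is (L2). For $G=\{i\}$, apply it to an action allowed with the name $x$, while the other agent says $*$.

*The infinite paths.* Along a path the $N$-classes eventually stop splitting. From then on each entry move has one branch. The number of histories with records in a funnel then never increases, and it decreases at each leak. This gives (W1). A violation of (W2) would be an infinite play of an until game that follows the coalition's winning strategy. A violation of (W3) would be an infinite play of a box game that follows the opponent's winning strategy. Neither exists. ∎

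### 5.4 From Chains to Models

**Proposition 7.** *Let $k$ be the nesting depth of coalition operators in $\varphi$. If $\mathcal G_\varphi$ has a $k$-chain with $\varphi$ in a type at an initial vertex of $\Gamma_0$, then $\varphi$ is satisfiable in an iCGS.*

*Proof.* Let $\Gamma$ be the disjoint union of the chain.

*Tokens.* There is a bound $b$ on the number of leaks of a funnel along a finite initial path of $\Gamma$. Otherwise two leaks would occur at the same vertex with the same set $U_n$, and repeating the segment between them would violate (W1).

Let $c\ge1$ bound the number of pairs (branch, successor record) open to a record in a move. At each initial vertex, put $c(2c)^b$ distinct tokens on each record. In a move, divide the tokens of each record among these pairs as evenly as possible, by a fixed rule. Along a path, retain the tokens that take its branches.

We claim that each record always holds at least $c$ tokens. We use induction on the length $n$ of the path. Given $s\in X_n$, let $U_n=\{s\}$, and let $U_{t-1}$ be the set of $T_t$-predecessors of $U_t$. This is a funnel of nonempty sets. Where it does not leak, all its tokens stay in it. At a leak, each record of $U_{t-1}$ holds some number $m\ge c$ of tokens and passes at least $\lfloor m/c\rfloor\ge m/(2c)$ of them to $U_t$. There are at most $b$ leaks, so the claim follows. In particular, *every step of every branch of a move is taken by a token*.

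*The model.* Number the vertices of $\Gamma$ injectively in a sufficiently large group $\mathbb Z_L$. A state is a tuple $(u,\mu,q,z_1,z_2)$, where $u$ is a vertex, $\mu$ is a placement of tokens on its cell, $q$ is one of these tokens, and $z_1+z_2$ is the number of $u$. Initial states have an initial vertex with its initial placement, and any such $q,z_1,z_2$. We keep the states reachable from them, which are finite in number. The record of $q$ gives the type and valuation of the state.

An action of agent $i$ is a triple $(x_i,r_i,f_i)$ of a name and two elements of $\mathbb Z_L$. All actions are always available. The sum $r_1+r_2$ selects a move at $u$ with names $(x_1,x_2)$, and for each branch a successor vertex with that entry. We arrange that every such selection is made by some sum. The tokens are distributed, and the state follows the branch taken by $q$. The new $z_1$ is $f_1+f_2$, which determines the new $z_2$.

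The *$i$-blocks* are the sets $\Gamma_{j-1}\cup\Gamma_j$ with $i_j=i$, where $\Gamma_{-1}=\emptyset$. If $\Gamma_k$ is left over, it forms one more block. Two states are $R_i$-related if they agree on $z_i$, on $o_i$ and on the $i$-block. Initial states are related only to initial states, so we may confine attention to histories starting there. These have two properties.

**(a)** The members of $[h]_N$ visit the same vertices as $h$, and there is one for each token of the current placement. Indeed, $N$ sees all actions and the sum $z_1+z_2$, but not $q$.

**(b)** Suppose that $h$ lies in an $i$-block other than the leftover one, and that $\nu'$ belongs to its set $\Pi_i$. Then some member of $[h]_i$ has node $\nu'$. Indeed, the chain conditions give a path in the block that ends at $\nu'$ and has the same $i$-observations as $h$. Start it with the same $z_i$ as $h$, and keep the actions of $i$. The other agent can choose her name and her $r$ to follow the path, and her $f$ to reproduce $z_i$. Some token follows the whole path.

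*Truth.* We show by induction on subformulas $\psi$ that, if $h$ lies in $\Gamma_j$ and $\psi$ has depth at most $k-j$, then $h\models\psi$ iff $\psi$ belongs to the type of $h$. Only the case $\theta=\langle\!\langle G\rangle\!\rangle\gamma$ needs proof. Here $j<k$, so (b) applies. All members of $[h]_G$ and their extensions lie in layers of index at most $j+1$. By the induction hypothesis, their types give the true verdicts.

Suppose that $\theta$ belongs to the type of $h$. Then it belongs to the types of all members of $[h]_G$. Let $G$ say $\mathit{begin}_\theta$ now and $\mathit{go}_\theta$ ever after, with all numerical components $0$. On each outcome the opening verdict is not *lose*, and by (S1) the first verdict other than *wait* is *win*. If $\theta$ is an until formula, (W2) excludes waiting forever. So $h\models\theta$.

Suppose that $\theta$ does not belong to the type of $h$, and let $F$ be any strategy for $G$. By (L1), (a) and (b), the class $Z_0=[h]_G$ contains a history that has opening verdict *lose* or is $\theta$-marked. In the first case $F$ fails.

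Assume now that a $G$-class $Z_n$ contains a marked history. Apply (L2) to the action that $F$ prescribes on $Z_n$. If $G=\{i\}$, use (b) to reach the relevant node, and let the other agent select the answering move. Since every step is taken by a token, some marked member of $Z_n$ has a child, consistent with $F$, of one of two kinds. Either its verdict is *lose*, and we stop. Or it is marked and $\theta\in\kappa$, and we let $Z_{n+1}$ be its $G$-class.

The coalition observes whether $\theta\in\kappa$. So by (S2), every marked member of $Z_{n+1}$ has verdict *wait* and a marked parent in $Z_n$. If the process stops, tracing back gives an outcome of $F$ that waits and then loses. If it never stops, König's lemma gives an outcome that waits forever, with $\theta\in\kappa$ at every step. This is impossible for a next formula, and by (W3) for a box formula. For an until formula, this outcome defeats $F$. Hence $h\not\models\theta$.

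The case $j=0$ and $\psi=\varphi$ completes the proof. ∎

**Theorem 3.** *For $|N|\le2$, validity over iCGS is decidable.*

*Proof.* Let $|N|=2$. A formula $\psi$ is satisfiable iff $\varphi=\neg K_1\neg\psi$ is. Membership of $\varphi$ in the types of a letter is determined by its $1$-observation. The solution of Proposition 6, repeated $k+1$ times, is a $k$-chain. So the condition of Proposition 7 is equivalent to satisfiability, and Proposition 5 decides it.

For $|N|=1$, replace $\langle\!\langle1\rangle\!\rangle$ by $\langle\!\langle\{1,2\}\rangle\!\rangle$. This preserves satisfiability. In one direction, add an agent with one action and no observations. In the other, merge the two agents. ∎

**Corollary 2.** *The logic of [11] has a sound and complete recursive axiomatization if and only if there are at most two agents.*

## 6 Related Work

The language, the semantics and the laws (1) and (2) come from [11]. Dima, Enea and Guelev [3] had already shown that model checking is decidable for communicating coalitions. Proposition 1 and Corollary 1 restate their method. Naumov and Tao [15] axiomatize distributed knowledge and one-step ability under perfect recall, without long-term goals.

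The closest work on validity is by Guelev, Dima and Enea [8] and by Guelev [7]. The latter reduces a fragment with known until-goals to epistemic CTL. The former reports a complete axiomatization and the finite model property for a fragment with known goals and past operators. Theorem 2 rules out such an axiomatization for the full language. It also appears to conflict with the claims about the fragment with past, because with a previous-state operator $\ominus$ a transfer can be written as $\langle\!\langle i\rangle\!\rangle{\bigcirc}(\ominus\xi\to\eta)$. We take those claims from the abstract of [8] and the summary in [7]. We have not checked their proofs, and we do not use them.

Halpern and Vardi [10] show that linear-time logic with perfect recall and common knowledge is $\Pi^1_1$-hard. The idea of encoding computations along chains of two indistinguishability relations goes back to them. Their language refers directly to the next point of a run. Ours cannot, and each transfer takes up the action of one agent. Reaching three agents therefore requires the faulty counters and the finiteness argument of Theorem 1. The use of a conserved budget to eliminate faults is familiar from lossy counter machines [13].

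Section 5 also draws on known ideas. Alternating layers of knowledge appear in [9]. Actions that name goals, and choices made by modular sums, are standard in the metatheory of ATL [5, 7]. Our ranks are a variant of progress measures [12]. Funnels are complements of the accumulators of Bertrand et al. [2], and the token estimate adapts their Lemma 3.5.

## 7 Conclusion

Over finite deterministic structures, ATL with knowledge sharing and perfect recall is decidable for at most two agents and has no recursive axiomatization for three or more. The negative result exploits the gap between the two fixed-point bounds for until, which lets an agent constrain the evolution of facts that she never observes.

Two questions remain. Our decision procedure is nonelementary, and we have neither determined the complexity of the two-agent logic nor given a natural calculus for it. Also, over general structures we prove non-axiomatizability only from eight agents on, so the exact threshold there is open.
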